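\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\col}{{\rm col}}
\newtheorem{prop}{\bf Proposition}
\newtheorem{defn}{\bf Definition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{cond}{\bf Condition}
\newtheorem{rem}{\bf Remark}

\begin{document}

\title{An Exact Condition for Zero-stealthy Disruptive Attacks on Sampled-data Systems with Any Real Sampling Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a continuous-time LTI plant with a periodic zero-order hold and a periodic sampler admits actuator attacks that change no output sample, yet drive the state past any prescribed sequence of thresholds. The adversary is assumed to know the plant and both clocks exactly. Kim, Park, Shim, and Eun gave a sufficient condition for a rational ratio of the two periods. We give a necessary and sufficient condition for every real ratio, in the form of a rank test over an explicit finite horizon. For an irrational ratio, the horizon comes from a continued fraction, and the outcome does not depend on the offset between the clocks. If the condition holds, an attack amplitude proportional to the thresholds suffices. If it fails, every sufficiently late attack appears in the samples within that horizon. We also prove that input redundancy (more independent input values than measurements per unit time) always implies the condition. The converse holds for almost every plant with at least as many states as it has inputs and as it has outputs.
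\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{digital} controller observes a physical process only at isolated instants, although the process can be damaged at any time. An adversary with access to the actuator network may therefore try to move the state far from its nominal trajectory between two measurements and hide the deviation before the next one. A designer needs to know for which plants and sampling rates this is possible.

For time-invariant models, the question is well understood. Undetectable attacks are described by the zero dynamics \cite{PDB13}. Those that start from zero deviation and leave the output unchanged exist exactly when the system is not left invertible (see, e.g., \cite{Sui21}), which the rank test of Sain and Massey decides \cite{SM69}. For sampled-data loops, it was observed in \cite{NHV15} that one input can mask another when inputs outnumber outputs, and faster sensing was proposed as a defense against stealthy attacks. Generic ranks and zeros of tall discrete-time systems with two output rates in integer ratio were found in \cite{ZBA13}.

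The closest work is that of Kim, Park, Shim, and Eun \cite{KPSE18}, whose problem we adopt.\footnote{See also the conference version \cite{KPSE16} and the journal version \cite{KPSE19}. Our comparisons and statement numbers refer to \cite{KPSE18}.} Their Theorem~1 produces a zero-stealthy and arbitrarily disruptive attack when the ratio $R=T_s/T_a$ of the sensing period to the hold period is rational and three subspace conditions hold. They list real ratios and input saturation as future work, and expect that rational approximation of $R$ can delay detection. A later defense by topology switching \cite{Tsu24} allows asynchronous clocks, but works over a given finite horizon.

When $R$ is irrational, the pattern of actuation and sensing times has no period. No time-invariant lifted model is then available, and it is not evident that any finite horizon determines vulnerability. This paper obtains the following results for a plant with $n$ states, $p$ independent inputs, and $q$ outputs.
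\begin{itemize}
\item For every $R>0$ and every offset, vulnerability is equivalent to a rank condition over $N$ hold periods, with $N$ given explicitly by $n$ and $R$ (Theorem~\ref{thm:main}). The attack is exactly stealthy for all time. For irrational $R$, vulnerability is independent of the offset.
\item The attack amplitude is linear in the thresholds. If the sampled plant is observable, a constant threshold cannot be reached with an amplitude of smaller order (Proposition~\ref{prop:sat}).
\item The inequality $pT_s>qT_a$ alone implies vulnerability. Given the clocks and $n\ge\max\{p,q\}$, it is also necessary for all plants outside a closed set of measure zero (Theorem~\ref{thm:red}).
\end{itemize}

For rational $R$, our rank condition is essentially the test of \cite{SM69} applied to the lifted system, and we claim no novelty for that reduction. The main contributions are the irrational case and the generic converse. In the irrational case, periodicity is replaced by analytic dependence on the relative phase of the clocks and by recurrence of an irrational rotation. Analyticity and irrationality have been combined before, for a different purpose, in the theory of Gabor frames \cite{BK25}.

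Section~\ref{sec:prob} states the problem. Section~\ref{sec:design} derives the exact condition and the attack, and Section~\ref{sec:red} relates the condition to input redundancy. Examples and open questions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

{\em Notation}: The symbol $\col(\cdot)$ stacks its arguments vertically. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\sigma_{\min}$ for the least singular value. The kernel of a matrix with no rows is the whole space.

\section{Problem Formulation}\label{sec:prob}

Let the plant under attack be
$$\dot x=Ax+B(u+a),\qquad y=Cx,$$
with $x\in\R^n$, $u,a\in\R^p$, and $y\in\R^q$. Components of $a$ in $\ker B$ have no effect, so we discard them and assume ${\rm rank}\,B=p\ge1$. Time is measured in hold periods, so that $T_a=1$ and $T_s=R$, where $R$ is any positive real number. An attack is a sequence $\{\bar a[i]\}_{i\ge0}$, applied as $a(t)=\bar a[i]$ on $[i,i+1)$. It is {\em launched at} $i$ if $\bar a[i]$ is its first nonzero entry.

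Given an offset $0\le\Delta<R$, the sensing times are the positive elements of $\Delta+R\Z$. We write them as
$$s_j=\varphi_0+(j-1)R,\qquad j\ge1,\quad \varphi_0\in(0,R].$$
The deviation from the attack-free response to the same $u$ obeys
\begin{equation}\label{eq:err}
\dot{\tilde x}=A\tilde x+Ba,\qquad \tilde y=C\tilde x,\qquad \tilde x(0)=0 .
\end{equation}
As in \cite{KPSE18}, the adversary knows $A$, $B$, $C$, $R$, and $\Delta$.

\begin{defn}
An attack is {\em zero-stealthy} if $\tilde y(s_j)=0$ for every $j\ge1$. \hfill$\square$
\end{defn}

\begin{defn}
Let $\{H_k\}_{k\ge1}$ be positive thresholds and $W$ a positive integer. An attack is {\em disruptive with window $W$} if, for every $k\ge1$, some $t_k\in((k-1)W,kW]$ satisfies $\|\tilde x(t_k)\|\ge H_k$. \hfill$\square$
\end{defn}

For a reduced fraction $R=\beta/\alpha$ and $W=\beta$, these are the definitions of \cite{KPSE18}, where the windows are called clusters. An irrational ratio has no clusters, so we leave $W$ free.

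\begin{defn}
The system is {\em vulnerable} if there is a $W$ such that, for every threshold sequence, some zero-stealthy attack is disruptive with window $W$. \hfill$\square$
\end{defn}

Our problem is to characterize vulnerability. It will turn out that $W=\beta$ can always be used when a system with rational $R$ is vulnerable, so the freedom in $W$ does not weaken the conclusion of \cite{KPSE18}.

\section{Design of Zero-stealthy Attack for Any Sampling Ratio}\label{sec:design}

\subsection{Indexing the Time Frame by Phase}

The {\em phase} $\varphi_i\in(0,R]$ at an integer time $i$ is the distance from $i$ to the first sensing time strictly after it. We identify $(0,R]$ with the circle $\R/R\Z$, on which $\varphi_i=\varphi_0-i$.

Put $X(t):=\int_0^{\max\{t,0\}}e^{A\tau}B\,d\tau$. For an input $\eta=\col(\eta[0],\dots,\eta[L-1])\in\R^{pL}$, extended by zero, the response of \eqref{eq:err} is
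$$\Phi_L(t)\eta:=\sum_{i=0}^{L-1}\big(X(t-i)-X(t-i-1)\big)\eta[i].$$
For a phase $\varphi\in(0,R]$, define
\begin{align*}
M_L(\varphi)&:=\col\big(C\Phi_L(\varphi+jR):\ j\ge0,\ \varphi+jR\le L\big),\\
\Gamma_L(\varphi)&:=\col\big(M_L(\varphi),\ \Phi_L(L)\big).
\end{align*}
If $\eta$ is applied from zero deviation at a time with phase $\varphi$, then $M_L(\varphi)\eta$ lists the samples taken during the next $L$ hold periods.

We call a nonzero element of $\ker\Gamma_L(\varphi)$ a {\em pulse} of length $L$ at phase $\varphi$. A pulse returns the deviation to zero without being seen, so it remains hidden forever. Appending zeros to a pulse gives a pulse. Prepending $l$ zeros to a pulse at phase $\varphi-l$ gives a pulse at phase $\varphi$. Since $\Phi_L(L)$ has $n$ rows,
\begin{equation}\label{eq:count}
\dim\ker M_L(\varphi)>n\quad\Longrightarrow\quad\ker\Gamma_L(\varphi)\ne\{0\}.
\end{equation}

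For the rest of this subsection, let $R$ be irrational. The points $0,1,\dots,L$ modulo $R$ cut $(0,R]$ into $L+1$ intervals of the form $(b,b']$, which we call {\em $L$-arcs}.

\begin{lem}\label{lem:analytic}
If $\dim\ker M_L(\varphi)\ge d$ for infinitely many phases $\varphi$, then this inequality holds at every point of some $L$-arc.
\end{lem}

{\it Proof:}
Some $L$-arc contains infinitely many of these phases. For integers $j\ge0$ and $0\le i\le L$, the inequality $\varphi+jR>i$ holds either everywhere or nowhere on that arc. Hence $M_L(\varphi)$ has a fixed size there, and its entries are restrictions of entire functions of $\varphi$. Each minor of order $pL-d+1$, if there is any, has infinitely many zeros in a bounded interval. It therefore vanishes on the whole arc. \hfill$\blacksquare$

Let $1/R=[b_0;b_1,b_2,\dots]$ be the continued fraction expansion, with convergents $P_k/Q_k$. Thus
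$$Q_{-1}=0,\qquad Q_0=1,\qquad Q_{k+1}=b_{k+1}Q_k+Q_{k-1},$$
so that $Q_2\ge2$ and $Q_{k+1}\ge Q_k+Q_{k-1}$. The errors $\epsilon_k:=|Q_k/R-P_k|$ decrease with $k$. We use two classical facts, valid for $k\ge2$.
\begin{itemize}
\item If $1\le l<Q_k$, the distance from $l/R$ to $\Z$ is at least $\epsilon_{k-1}$ (best approximation \cite{Khi64}).
\item Any $Q_{k-1}+Q_k$ consecutive multiples of $1/R$ cut $\R/\Z$ into arcs of lengths $\epsilon_{k-1}$ and $\epsilon_k$ (a case of the three distance theorem \cite{AB98}).
\end{itemize}

\begin{lem}\label{lem:return}
Let $k\ge2$ and $1\le L<Q_k$. For every $L$-arc $\mathcal A$ and every phase $\varphi$, there is an integer $1\le l\le Q_{k+1}$ with $\varphi-l\in\mathcal A$.
\end{lem}

{\it Proof:}
By the first fact, $\mathcal A$ has length at least $R\epsilon_{k-1}$. By the second, the points $\varphi-l$ with $1\le l\le Q_{k-1}+Q_k$ leave no gap longer than $R\epsilon_{k-1}$. The half-open arc $\mathcal A$ must contain one of them. \hfill$\blacksquare$

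\subsection{Exact Condition for Attack Design}

Define the horizon
\begin{equation}\label{eq:N}
N:=\begin{cases}(n+1)\beta,& R=\beta/\alpha\text{ in lowest terms},\\ Q_{2n+4},& R\text{ irrational}.\end{cases}
\end{equation}

\begin{cond}\label{cond}
The inequality ${\rm rank}\,\Gamma_N(\varphi)<pN$ holds
\begin{itemize}
\item[(a)] at $\varphi=\varphi_0$, if $R$ is rational;
\item[(b)] at every $\varphi\in(0,R]$, if $R$ is irrational. \hfill$\square$
\end{itemize}
\end{cond}

The key step is to derive this condition from attacks that are known to be hidden only for $N$ hold periods. Let
$$\mathcal S:=\{\varphi:\ \eta[0]\ne0\text{ for some }\eta\in\ker M_N(\varphi)\}.$$
In other words, $\varphi_i\in\mathcal S$ exactly when some attack launched at $i$ produces no nonzero sample in $(i,i+N]$.

\begin{prop}\label{prop:key}
Condition~\ref{cond} holds in each of the following cases:
\begin{itemize}
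\item[(a)] $R$ is rational and $\varphi_i\in\mathcal S$ for some $i\ge0$;
\item[(b)] $R$ is irrational and $\mathcal S$ is infinite.
\end{itemize}
\end{prop}

{\it Proof:}
(a) The phases have period $\beta$, so we may take $i<\beta$. Choose an attack launched at $i$ that is hidden up to time $i+N$. Delay it by $0,\beta,\dots,n\beta$ and truncate each copy to $[0,N)$. The resulting $n+1$ vectors lie in $\ker M_N(\varphi_0)$. They are linearly independent because their launch times are distinct and less than $N$. Now apply \eqref{eq:count}.

(b) We prove the following claim for $d=1,\dots,n+1$: there are an integer $1\le L_d<Q_{2d}$ and an $L_d$-arc $\mathcal A_d$ such that
\begin{equation}\label{eq:claim}
\dim\ker M_{L_d}(\varphi)\ge d\quad\text{for all }\varphi\in\mathcal A_d .
\end{equation}
Note first that, by truncation, $\ker M_L(\varphi)$ contains a vector with nonzero first entry whenever $\varphi\in\mathcal S$ and $1\le L\le N$. Together with Lemma~\ref{lem:analytic}, this gives the claim for $d=1$ with $L_1=1$.

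Suppose the claim holds for some $d\le n$. By Lemma~\ref{lem:return}, each $\varphi\in\mathcal S$ has an integer $1\le l\le Q_{2d+1}$ with $\varphi-l\in\mathcal A_d$. Since $\mathcal S$ is infinite, one value of $l$ serves infinitely many $\varphi\in\mathcal S$. Fix this $l$ and put
$$L_{d+1}:=l+L_d<Q_{2d+1}+Q_{2d}\le Q_{2d+2}\le N .$$
For each such $\varphi$, prepending $l$ zeros maps $\ker M_{L_d}(\varphi-l)$ injectively into $\ker M_{L_{d+1}}(\varphi)$. The image has dimension at least $d$, and all its vectors have zero first entry. As $\varphi\in\mathcal S$, the kernel also contains a vector with nonzero first entry. Hence $\dim\ker M_{L_{d+1}}(\varphi)\ge d+1$ for infinitely many $\varphi$, and Lemma~\ref{lem:analytic} supplies $\mathcal A_{d+1}$. This proves the claim.

By \eqref{eq:count} and \eqref{eq:claim}, every phase in $\mathcal A_{n+1}$ has a pulse of length $L_{n+1}<Q_{2n+2}$. Given an arbitrary phase $\varphi$, Lemma~\ref{lem:return} yields $1\le l\le Q_{2n+3}$ with $\varphi-l\in\mathcal A_{n+1}$. Prepending $l$ zeros produces a pulse at $\varphi$ of length less than $Q_{2n+3}+Q_{2n+2}\le N$. Appending zeros brings its length to $N$. \hfill$\blacksquare$

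\begin{rem}\label{rem:test}
Condition~\ref{cond}(b) can be tested with one matrix. Suppose it fails, so that $\mathcal S$ is finite. Take a pulse of length $N$ at a phase $\varphi$, with first nonzero entry $\eta[i]$. Moving its $i$ leading zeros to the end shows that $\varphi-i\in\mathcal S$. Hence only finitely many phases have such a pulse. So $\Gamma_N(\varphi)$ has a nontrivial kernel either at all phases or at finitely many, and its exact rank at one uniformly drawn phase decides the condition with probability one. \hfill$\square$
\end{rem}

\subsection{Off-line Construction from Pulses}

Integrating \eqref{eq:err} over one hold period gives $B\bar a[i]=\tilde x(i+1)-\tilde x(i)-A\int_i^{i+1}\tilde x(t)\,dt$. Therefore
\begin{equation}\label{eq:c}
\|\bar a[i]\|\le c\max_{i\le t\le i+1}\|\tilde x(t)\|,\qquad c:=\frac{2+\|A\|}{\sigma_{\min}(B)} .
\end{equation}
Suppose that each of the phases $\varphi_0,\varphi_L,\varphi_{2L},\dots$ has a pulse of length $L$. Under Condition~\ref{cond} this is true for $L=N$, since $\varphi_{kN}=\varphi_0$ in the rational case.

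\smallskip
\noindent{\bf Procedure of Pulse Concatenation}:

\noindent{\it Step $k$} ($k=1,2,\dots$): Choose a nonzero $\eta_k\in\ker\Gamma_L(\varphi_{(k-1)L})$. Compute $m_k:=\max_{0\le t\le L}\|\Phi_L(t)\eta_k\|$, which is positive by \eqref{eq:c}. Apply $(H_k/m_k)\eta_k$ on $[(k-1)L,kL)$. \hfill$\blacksquare$
\smallskip

By induction, every window starts and ends with zero deviation, and all its samples vanish. The attack is thus zero-stealthy, and by \eqref{eq:c} it satisfies, for every $k\ge1$,
\begin{equation}\label{eq:out}
\begin{gathered}
\tilde x(kL)=0,\qquad \max_{(k-1)L<t\le kL}\|\tilde x(t)\|=H_k,\\
\|\bar a[i]\|\le cH_k\quad\text{for }(k-1)L\le i<kL .
\end{gathered}
\end{equation}
We can now state the main result.

\begin{thm}\label{thm:main}
Let ${\rm rank}\,B=p$, let $R>0$ and $\Delta$ be arbitrary, and let $N$ be given by \eqref{eq:N}. The system is vulnerable if and only if Condition~\ref{cond} holds. In particular, for irrational $R$, vulnerability does not depend on $\Delta$. More precisely:
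\begin{itemize}
\item[(i)] If Condition~\ref{cond} holds, then for every $\{H_k\}$ there is a zero-stealthy attack satisfying \eqref{eq:out} with $L=N$.
\item[(ii)] If Condition~\ref{cond} holds and $R=\beta/\alpha$, then for every $\{H_k\}$ there is also a zero-stealthy attack that is disruptive with window $\beta$. Its amplitude on $[(k-1)\beta,k\beta)$ is at most $c_1\max\{H_l:\ l\ge1,\ k-n\le l\le k\}$, with $c_1$ independent of $k$ and of the thresholds.
\item[(iii)] If Condition~\ref{cond} fails, there is an $i_0$ such that every attack launched at $i\ge i_0$ produces a nonzero sample in $(i,i+N]$. One can take $i_0=0$ if $R$ is rational, and for all but countably many $\Delta$ if $R$ is irrational.
\item[(iv)] If Condition~\ref{cond} fails, there is a threshold sequence for which no attack with $\sup_j\|\tilde y(s_j)\|<\infty$ is disruptive, whatever the window. \hfill$\square$
\end{itemize}
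\end{thm}

{\it Proof:}
The equivalence follows from (i) and (iv), and the procedure above proves (i).

(ii) Take a pulse $\eta$ of length $N$ at $\varphi_0$. By moving leading zero clusters to the end, we may assume that it is nonzero in the first cluster. By \eqref{eq:c}, there is a $t^*\in(0,\beta]$ with $v:=\Phi_N(t^*)\eta\ne0$. Scale $\eta$ so that $\|v\|=1$, extend it by zero to all integers, and set
$$\bar a[i]:=\sum_{l\ge1}\kappa_l\,\eta[i-(l-1)\beta],\qquad\kappa_l\in\{H_l,-H_l\}.$$
Each summand is zero-stealthy, and only those with $k-n\le l\le k$ are active in the $k$-th cluster. This gives stealthiness and the amplitude bound with $c_1=(n+1)\max_i\|\eta[i]\|$. At $t_k:=(k-1)\beta+t^*$ we have $\tilde x(t_k)=w_k+\kappa_kv$, where $w_k$ depends only on $\kappa_1,\dots,\kappa_{k-1}$. Choose the signs successively so that $\kappa_kv^Tw_k\ge0$. Then $\|\tilde x(t_k)\|\ge H_k$.

(iii) For rational $R$, this is Proposition~\ref{prop:key}(a). For irrational $R$, the set $\mathcal S$ is finite by Proposition~\ref{prop:key}(b). The phases $\varphi_i$ are distinct, so only finitely many lie in $\mathcal S$. None does unless $\varphi_0$ belongs to the countable set $\mathcal S+\Z$ modulo $R$.

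(iv) Fix an integer $m\ge1$. Suppose that $\bar a[i]=0$ for $i<i_0$ and that all samples in $(0,m+N]$ vanish. By (iii), $\bar a[i]=0$ for all $i\le m$. It follows by linearity that, for an arbitrary attack, $\bar a[0],\dots,\bar a[m]$ are linear functions of its first $i_0$ entries and of these finitely many samples. Hence there is a $G_m>0$, independent of the attack, such that
$$\max_{0\le t\le m}\|\tilde x(t)\|\le G_m\rho,\quad \rho:=\sum_{i<i_0}\|\bar a[i]\|+\sup_j\|\tilde y(s_j)\| .$$
Take $H_k:=kG_{k^2}$. If $\rho<\infty$ and $k>\max\{W,\rho\}$, the $k$-th window lies in $[0,k^2]$, so $\|\tilde x(t)\|\le G_{k^2}\rho<H_k$ throughout that window. \hfill$\blacksquare$

The hypotheses of \cite[Theorem~1]{KPSE18} imply vulnerability and hence Condition~\ref{cond}. Part (ii) obtains the conclusion of that theorem under the weakest possible hypothesis and adds an amplitude bound. Part (iv) shows that the class of vulnerable systems stays the same if the detector tolerates bounded $\tilde y(s_j)$.

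The next result relates the attainable threshold to a saturation level $U$ on the attack signal.

\begin{prop}\label{prop:sat}
Let the system be vulnerable and $(C,e^{AR})$ observable. Let $H^*(U)$ be the supremum of the constant thresholds for which some zero-stealthy attack with $\sup_i\|\bar a[i]\|\le U$ is disruptive with some window. Then $U/c\le H^*(U)\le c_2U$ for all $U>0$, where $c_2<\infty$ does not depend on $U$.
\end{prop}

{\it Proof:}
The lower bound is \eqref{eq:out}. For the upper bound, extend $a$ and $\tilde x$ by zero to negative times, so that $\tilde y$ vanishes on all of $\Delta+R\Z$. Any interval $(t-nR,t]$ contains $n$ such times $s,s+R,\dots,s+(n-1)R$, and
$$Ce^{AjR}\tilde x(s)=-C\int_s^{s+jR}e^{A(s+jR-\tau)}Ba(\tau)\,d\tau$$
for $0\le j<n$. By observability, $\|\tilde x(s)\|$ is at most a fixed multiple of $U$. So is $\|\tilde x(t)\|$, because $0\le t-s<nR$. \hfill$\blacksquare$

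\section{Sharpness of Input Redundancy}\label{sec:red}

Input redundancy is the inequality $pT_s>qT_a$, that is, $pR>q$. In \cite{KPSE18} it is shown to imply the first of the three subspace conditions. We show that it suffices by itself and that it is generically necessary. The second assertion requires a plant without pulses whenever $pR\le q$.

\subsection{Matching Input Values to Measurements}

Fix $L\ge1$ and put $s_0:=0$. Define the intervals $I_i:=(i,i+1]$ for $0\le i<L$ and $J_j:=(s_{j-1},s_j]$ for $j\ge1$. We call a nonempty intersection $I_i\cap J_j$ an {\em overlap}. Every overlap has positive length.

Consider a first-in first-out queue. At each time $i=0,\dots,L-1$, exactly $p$ tokens join it. At each $s_j$, $j\ge1$, the first $q$ waiting tokens that joined strictly before $s_j$ leave; if fewer are waiting, all of them leave. A token that joins at $i$ and leaves at $s_j$ is said to {\em belong} to $I_i$ and to $J_j$.

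\begin{lem}\label{lem:queue}
If $pR\le q$, the two intervals to which a token belongs overlap.
\end{lem}

{\it Proof:}
Let the token belong to $I_i$ and $J_j$. Since $i<s_j$, it suffices to rule out $s:=s_{j-1}\ge i+1$. Assume this inequality. Let $l$ be the largest integer in $[0,i]$ such that all tokens that joined before $l$ have left at or before time $l$. It exists because $0$ has this property.

At each sensing time $s'\in(l,s]$, some token that joined before $s'$ stays in the queue. If $s'>i$, the given token does. If $s'\le i$ and none stayed, $\lceil s'\rceil$ would contradict the maximality of $l$. So exactly $q$ tokens leave at each of these $\lceil(s-l)/R\rceil$ sensing times, for a total of at least
$$q(i+1-l)/R\ge p(i+1-l).$$
But all of them joined at the times $l,\dots,i$ and precede the given token, so there are fewer than $p(i+1-l)$. This is a contradiction. \hfill$\blacksquare$

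\subsection{A Plant without Pulses}

\begin{lem}\label{lem:witness}
Let $pR\le q$ and $n\ge\max\{p,q\}$. For every $L$ and $\varphi_0$, there is a triple $(A,B,C)$ with $\ker\Gamma_L(\varphi_0)=\{0\}$.
\end{lem}

{\it Proof:}
Adding decoupled states that are neither driven nor measured does not change the kernel, so let $n=\max\{p,q\}$. Let $V$ be the $n\times\min\{p,q\}$ Cauchy matrix with entries $1/(k+l)$. All its square submatrices are nonsingular. For $\mu>0$, put
$$\lambda_k:=\mu(n+1-k),\qquad\Lambda:={\rm diag}(\lambda_1,\dots,\lambda_n),$$
and $D_{ij}:=\int_{I_i\cap J_j}e^{-\Lambda t}dt$. The response to any $\eta\in\ker\Gamma_L(\varphi_0)$ satisfies $\tilde x(t)=0$ for $t\ge L$ and $\tilde y(s_j)=0$ for all $j\ge0$.

{\it Case 1 ($p\le q$).} Take $(A,B,C)=(\Lambda,V,I)$. Then $\tilde x(s_j)=0$ for all $j$. Integrating the derivative of $e^{-\Lambda t}\tilde x(t)$ over $J_j$ gives
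$$\textstyle\sum_iD_{ij}V\eta[i]=0,\qquad j\ge1 .$$

{\it Case 2 ($p>q$).} Take $(A,B,C)=(-\Lambda,I,V^T)$. In the interior of $I_i$ we have $\dot{\tilde x}(t)=e^{-\Lambda t}z[i]$ for some $z[i]\in\R^p$. If all $z[i]$ vanish, then $\tilde x\equiv0$ and $\eta=0$. Integrating $\dot{\tilde y}$ over $J_j$ gives
$$\textstyle\sum_iV^TD_{ij}z[i]=0,\qquad j\ge1 .$$

In both cases we have a linear system with $q\times p$ blocks and $pL$ unknowns. Let $r_j\le q$ be the number of tokens belonging to $J_j$, and keep only the first $r_j$ rows of block row $j$. As $\sum_jr_j=pL$, this leaves a square matrix $\mathcal D$. It remains to show that $\det\mathcal D\ne0$ for large $\mu$.

{\it Expansion of the determinant.} In Case~1, call the rows of $\mathcal D$ {\em lines}, the intervals $J_j$ {\em sources}, and the intervals $I_i$ {\em targets}. In Case~2, the lines are the columns, the sources are the $I_i$, and the targets are the $J_j$. Each source has as many lines as tokens. Its lines carry the labels $k=1,2,\dots$ in their natural order.

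Laplace expansion along the target blocks writes $\det\mathcal D$ as a sum over the assignments of lines to targets in which each target receives as many lines as it has tokens. Up to sign, a term is the product of the following factors.
\begin{itemize}
\item A line with label $k$, whose source and target are $I_i$ and $J_j$ in either order, contributes the weight $\int_{I_i\cap J_j}e^{-\lambda_kt}dt$.
\item A target that receives $r$ lines contributes the determinant formed from the first $r$ columns of $V$ and the rows named by their labels. This factor is independent of $\mu$, and is nonzero if the labels are distinct.
\end{itemize}
Only assignments that place every line on an overlap can contribute, and we restrict the sum to them.

All these assignments place the same number $n_{ij}$ of lines on $I_i\cap J_j$. Indeed, $\sum_jn_{ij}=p$ and $\sum_in_{ij}=r_j$. Each overlap is the last one of at least one of its two intervals, so these equations determine the $n_{ij}$ one by one in chronological order. By Lemma~\ref{lem:queue}, $n_{ij}$ is the number of tokens belonging to both $I_i$ and $J_j$.

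{\it The dominant term.} As $\mu\to\infty$, the weight of a line is $(1+o(1))e^{-\lambda_kt}/\lambda_k$, where $t$ is the left endpoint of its overlap. The product of the factors $1/\lambda_k$ is the same for every assignment. The overlaps of one source have distinct left endpoints, and $\lambda_1>\dots>\lambda_n$. By the rearrangement inequality, the sum of $\lambda_kt$ over all lines is minimized by exactly one assignment, in which every source hands out its labels $1,2,\dots$ in chronological order. Every other assignment exceeds this minimum by a positive multiple of $\mu$. So it suffices to check that the minimizing assignment gives distinct labels to each target.

Label each token by its position among the tokens of its source, in queue order. The minimizing assignment gives each target precisely the labels of its own tokens. Consider two consecutive tokens of one target. If they have the same source, the label increases by one. Otherwise the second label is $1$, and we claim that the first is $n$. In Case~2, this holds because every source has $p=n$ tokens. In Case~1, the two tokens joined together and the second was left behind, so the first was the last of $q=n$ departing tokens. Thus the labels of a target are consecutive modulo $n$. There are at most $n$ of them, so they are distinct. \hfill$\blacksquare$

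\begin{thm}\label{thm:red}
Fix $n$, $p$, $q$, a real ratio $R>0$, and an offset $\Delta$.
\begin{itemize}
\item[(a)] If $pR>q$, every plant with ${\rm rank}\,B=p$ is vulnerable. For every $\{H_k\}$, some zero-stealthy attack satisfies \eqref{eq:out} with
\begin{equation}\label{eq:L}
L=\left\lceil\frac{n+q}{p-q/R}\right\rceil .
\end{equation}
\item[(b)] If $pR\le q$ and $n\ge\max\{p,q\}$, the vulnerable triples $(A,B,C)$ lie in the zero set of a nonzero real-analytic function, hence in a closed set of measure zero. \hfill$\square$
\end{itemize}
\end{thm}

{\it Proof:}
(a) An interval $(i,i+L]$ contains fewer than $L/R+1$ sensing times. At every phase, $\Gamma_L$ therefore has fewer than $n+q+qL/R\le pL$ rows, and so it has a nontrivial kernel. The procedure of Section~\ref{sec:design} applies with this $L$.

(b) The function $\det\big(\Gamma_N(\varphi_0)^T\Gamma_N(\varphi_0)\big)$ is real-analytic in $(A,B,C)$. It vanishes at every vulnerable triple by Theorem~\ref{thm:main}, and it is not identically zero by Lemma~\ref{lem:witness}. \hfill$\blacksquare$

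\section{Examples}\label{sec:ex}

\subsection{A Plant outside the Earlier Condition: $R=2$ with $\Delta=0$}

Take a minimal realization of $(2s^2-6s+6)/s^3$, whose step response is $g(t)=t(t-1)(t-2)$. The one-cluster matrix, denoted $\mathcal C\Pi$ in \cite{KPSE18}, is $M_2(2)=[\,g(2)-g(1),\ g(1)\,]=0$. Assumption~1(c) of that paper requires ${\rm im}\,Ce^{2A}\subset{\rm im}\,\mathcal C\Pi$, so it fails.

Nevertheless, $\eta=\col(1,-3,3,-1)$ is a pulse. It gives $\tilde y(2)=0$ and $\tilde y(3)=6$. For $t\ge4$, its output is a fourth difference of the cubic $g$ and vanishes, so $\tilde x(4)=0$ by observability. By Theorem~\ref{thm:main}(ii), arbitrary thresholds can be met in every cluster.

\subsection{A Three-input Plant: Real $R\ge0.4$}

The plant of \cite[Section~IV-C]{KPSE18} has $n=5$, $p=3$, and $q=1$. By Theorem~\ref{thm:red}(a), it is vulnerable for every real $R>1/3$ and every offset. For $R\ge0.4$, the window \eqref{eq:L} is at most $12$ hold periods. By comparison, the ratio $R=0.4004$, used there to illustrate a timing mismatch, has clusters of $1001$ hold periods.

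\subsection{A Resonant Plant: $R$ near $1$}

Let
$$A=2\pi\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\2\pi\end{bmatrix}.$$
On $[i,i+1]$ we have $\tilde x(t)=\bar a[i]\,\col(1-\cos2\pi t,\ \sin2\pi t)$. For both $C=[1\ \ 0]$ and $C=I$, an attack is therefore zero-stealthy exactly when $\bar a[i]=0$ whenever $(i,i+1)$ contains a sensing time. Three conclusions follow.

First, for $R=1$ the system is vulnerable if and only if $\Delta=0$. Independence of the offset thus fails for rational ratios.

Second, the plant with $C=[1\ \ 0]$ is vulnerable for all $R>1$, and hence so is the plant with $C=I$. The latter has no input redundancy when $1<R\le2$. The exceptional set in Theorem~\ref{thm:red}(b) can therefore be nonempty, and counting channels cannot replace Condition~\ref{cond}.

Third, for irrational $R>1$, the hold intervals without a sensing time have density $1-1/R$. Every window of a zero-stealthy disruptive attack must contain one, so $W\ge R/(R-1)$. For $C=[1\ \ 0]$, formula \eqref{eq:L} gives $\lceil3R/(R-1)\rceil$. Its rate of growth as $R$ decreases to $q/p$ cannot be improved in general, and $N$ cannot be replaced by a function of $n$ alone.

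\section{Concluding Remarks and Open Questions}\label{sec:con}

For two periodic clocks known to the adversary, a finite-horizon rank condition decides vulnerability, whether or not the clocks are commensurate. An irrational ratio gives no protection to a plant with input redundancy. For almost every plant with $n\ge\max\{p,q\}$, the arbitrarily disruptive attacks studied here are excluded exactly when $T_s\le(q/p)T_a$. This does not exclude zero-dynamics attacks, whose growth rate is fixed by the plant.

Several questions remain open. For irrational $R$, the horizon $Q_{2n+4}$ grows at least exponentially with $n$. We do not know whether it can be shortened substantially when $pR\le q$; when $pR>q$, the window \eqref{eq:L} is linear in $n$. The test of Remark~\ref{rem:test} assumes exact arithmetic, and its numerical conditioning has not been studied. Finally, Lemma~\ref{lem:analytic} uses the fact that the phase is a single variable, so three or more independent clocks would require a further idea.

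\end{document}
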